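\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{Sharp lower bounds for creeping ruin under arbitrary dividend strategies for spectrally negative\\ L\'evy processes with a Gaussian part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how unlikely a dividend strategy can make creeping ruin. The surplus is a spectrally negative L\'evy process with Gaussian coefficient $\sigma>0$ and L\'evy measure $\Pi$. If its mean is non-positive and $\rho=\sigma^{-2}\int z^2\Pi(dz)\in(0,\infty)$, then every strategy, from every initial surplus, ends in creeping ruin with probability at least
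\[
\kappa(\rho)=\frac{e^{-\rho}}{\cosh\omega-\frac{\rho}{\omega}\sinh\omega},\qquad \omega=\sqrt{\rho^2+2\rho}.
\]
Equality requires claims of constant size, and a barrier strategy attains it. Discounting and a positive mean are allowed if there is a Lundberg exponent $R$ and the tilted L\'evy measure has a finite second moment. The bound then becomes $\kappa(\rho)e^{-Rx}$, with $\rho$ computed from the tilted measure, and the constant is again best possible. A second bound needs only a finite variance. For a centred process without dividends, we show that the creeping probability is at least $1/(1+2\rho)$, whereas $\kappa(\rho)\sim 2\rho e^{-2\rho-1}$ as $\rho\to\infty$.
\end{abstract}

\section{Introduction}

A surplus process with a Gaussian part can be ruined in two ways. A claim may leave a deficit, or the surplus may reach zero continuously. The second event is called creeping, or ruin by oscillation \cite{DG}. For spectrally negative L\'evy processes, its probability has been expressed through scale functions under several particular payout rules: no dividends \cite{KKR}, threshold strategies \cite{KL}, and payments driven by the running supremum \cite{KO}. Creeping through deterministic curves is studied in \cite{CP}, where the question of adapted monotone boundaries is raised. A dividend strategy is such a boundary.

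Dividend optimization with a payment at ruin has been treated for a constant payment \cite{Loeffen}, an affine one \cite{LR}, and general penalties that are left-continuous at zero \cite{APP}. None of these singles out creeping. Zhu \cite{Zhu} added to the bounded-rate problem of \cite{KLP} a salvage value $S>0$ that is paid only at creeping ruin. He proved that a threshold strategy is optimal for a finite L\'evy measure with a completely monotone density, under restrictions on $S$ and the other parameters.

That objective makes the creeping probability a functional of the strategy, and it suggests the following question. \emph{How much of the salvage value is guaranteed, whatever dividends are paid?} One might expect that dividends can only favour creeping, since they lower the surplus without causing a deficit. This is true in the model of \cite{Zhu}, see Remark \ref{remCM}. It is false in general, because dividends can hold the surplus at levels where the next claim is fatal. We determine the exact worst case of this effect.

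Let $X=(X_t)_{t\ge0}$ be a spectrally negative L\'evy process with respect to a filtration $\mathbb F$ satisfying the usual conditions. We write $\PP_x$ and $\E_x$ when $X_0=x$. The triplet is $(\gamma,\sigma,\Pi)$, with $\Pi$ carried by $(0,\infty)$, and \emph{we assume $\sigma>0$ throughout}. The Laplace exponent and the generator are
\begin{gather*}
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}\left(e^{-\theta z}-1+\theta z1_{\{z<1\}}\right)\Pi(dz),\\
\G F(x)=\gamma F'(x)+\frac{\sigma^2}{2}F''(x)+\int_{(0,\infty)}\left[F(x-z)-F(x)+zF'(x)1_{\{z<1\}}\right]\Pi(dz).
\end{gather*}
The mean is $\mu=\E_0[X_1]$, and $\epsilon_z$ denotes the unit mass at $z$.

A \emph{dividend strategy} $\pi=(L_t)_{t\ge0}$ is an adapted, right-continuous, non-decreasing process with $L_{0-}=0$ whose lump sums never exceed the available surplus:
\begin{gather*}
\Delta L_t\le (X_t-L_{t-})^+ .\tag{1.1}\label{1.1}
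\end{gather*}
Put $U^\pi=X-L$ and $\tau_\pi=\inf\{t>0:U^\pi_t<0\}$. For a discount rate $q\ge0$, we study
\begin{gather*}
C_\pi(x)=\E_x\left[e^{-q\tau_\pi}1_{\{\tau_\pi<\infty,\ U^\pi_{\tau_\pi}=0\}}\right],\qquad x\ge0 .\tag{1.2}\label{1.2}
\end{gather*}
Paying out the entire surplus leaves no deficit and so counts as creeping. The objective of \cite{Zhu} is the expected discounted dividends plus $SC_\pi(x)$. We write $C_0$ for \eqref{1.2} when $L\equiv0$. The \emph{barrier strategy} at $b$ is $L_t=\sup_{s\le t}(X_s-b)^+$. The \emph{threshold strategy} at $b$ with rate $\delta$ is given by $dL_t=\delta1_{\{U^\pi_t>b\}}dt$, see \cite{KL}.

Our main result is a reverse Lundberg inequality for $C_\pi$, valid for all strategies at once, whose best constant is
\begin{gather*}
\kappa(\rho)=\frac{e^{-\rho}}{\cosh\omega-\frac{\rho}{\omega}\sinh\omega},\qquad \omega=\sqrt{\rho^2+2\rho},\qquad \kappa(0)=1.\tag{1.3}\label{1.3}
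\end{gather*}
Here $\rho$ is the ratio of the jump variance, after exponential tilting, to the Gaussian variance. The closest earlier result that we know is Bloomfield's inequality for $p$-functions \cite{Bloomfield}. For $q=0$ and $\mu\le0$ it gives $C_0\ge e^{-\rho}$, see Remark \ref{remB}. It rests on a regenerative structure that a general strategy destroys, and in fact $\kappa(\rho)<e^{-\rho}$ for every $\rho>0$. For a centred process without dividends we prove the bound $1/(1+2\rho)$, which improves Bloomfield's exponentially for large $\rho$. Extremal problems over claim laws with given moments are classical for the total ruin probability \cite{BGT}. Here the minimum is taken over the L\'evy measure and the strategy together.

The argument has two parts. The first is a standard verification by It\^o's formula. We use a convex test function, so that the claims which do not cause ruin can be discarded and only an ordinary differential equation remains. The second part, which is the main difficulty, is to maximize the initial value of the solution over all L\'evy measures with a given second moment. We do this by sweeping the small claims upwards into a single atom and proving that the initial value increases along the way.

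Section \ref{S2} recalls what we need on scale functions and introduces the test functions. The results are stated and proved in Section \ref{S3}. Section \ref{S4} gives numerical values and Section \ref{S5} concludes. Two technical proofs are placed in the appendix.

\section{Preliminaries on scale functions and test functions}\label{S2}

Let $\Phi(q)$ be the largest root of $\psi=q$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$. The following facts can be found in \cite{CKS,KKR}.

\begin{lema}\label{lemW}
We have $W^{(q)}\in C^2(0,\infty)$, $W^{(q)}(0)=0$ and $W^{(q)\prime}(0+)=2/\sigma^2$. Moreover,
\begin{gather*}
C_0(x)=\frac{\sigma^2}{2}\left[W^{(q)\prime}(x)-\Phi(q)W^{(q)}(x)\right],\qquad x>0.\tag{2.1}\label{2.1}
\end{gather*}
\end{lema}

\begin{rem}\label{remB}
Let $q=0$, $\mu\le0$ and $\rho=\sigma^{-2}\int z^2\Pi(dz)<\infty$. Then $C_0(x)$ is the probability that the descending ladder height process visits $x$. Thus $C_0$ is a standard $p$-function in the sense of \cite{Kingman}, and
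\[
\frac1{C_0(\infty)}=1+\frac{2}{\sigma^2}\int_0^\infty\!\!\int_0^\infty e^{-\Phi(0)y}\,\Pi(x+y,\infty)\,dy\,dx\le1+\rho,
\]
with equality if $\mu=0$. Bloomfield's inequality $p\ge\exp(1-1/p(\infty))$ gives $C_0\ge e^{-\rho}$. This remark serves only for comparison.
\end{rem}

For a measure $\nu$ on $(0,\infty)$, put
\begin{gather*}
\rho(\nu)=\frac12\int z^2\nu(dz),\qquad N(x)=\nu(x,\infty),\qquad M(x)=\int_{(x,\infty)}z\,\nu(dz).
\end{gather*}
We consider only measures with $\rho(\nu)<\infty$. Let $\nu^k$ be the image of $\nu$ under $z\mapsto\min\{k,2^{-k}\lfloor2^kz\rfloor\}$, with the mass at zero removed. It has finite support. Its tail functions $N^k$ and $M^k$ increase pointwise to $N$ and $M$, and $\rho(\nu^k)\uparrow\rho(\nu)$.

Suppose that $F$ vanishes on $(-\infty,0)$, is convex on $[0,\infty)$, and is differentiable at $x>0$. Then
\begin{gather*}
\int\left[F(x-z)-F(x)+zF'(x)\right]\nu(dz)\ \ge\ M(x)F'(x)-N(x)F(x),\tag{2.2}\label{2.2}
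\end{gather*}
because the integrand is non-negative for $z\le x$. This leads to the following test functions, which are constructed in Appendix A.1.

\begin{lema}\label{lemF}
For $\rho(\nu)<\infty$ and $\beta\ge0$ there is a continuous convex function $F=F_{\nu,\beta}$ on $[0,\infty)$, with a locally Lipschitz derivative on $(0,\infty)$, such that
\begin{gather*}
F''+(\beta+M)F'-NF=0\quad\text{a.e. on }(0,\infty)\tag{2.3}\label{2.3}
\end{gather*}
and the following hold.
\begin{itemize}
\item[(i)] $e^{\beta x}F(x)$ is non-increasing with limit $1$ at infinity, and $F(0)\le e^{2\rho(\nu)}$.
\item[(ii)] If $\nu$ has finite support, $F$ is the solution of \eqref{2.3} that equals $e^{-\beta x}$ to the right of the support.
\item[(iii)] $F_{\nu^k,\beta}(0)\uparrow F_{\nu,\beta}(0)$ as $k\to\infty$.
\end{itemize}
\end{lema}

For $n>0$ and $m\in\mathbb R$, define $h,r>0$ and the function $u_{n,m}$ by
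\begin{gather*}
h-r=m,\qquad hr=n,\qquad u_{n,m}(y)=\frac{re^{h(1-y)}+he^{-r(1-y)}}{h+r}.\tag{2.4}\label{2.4}
\end{gather*}
This function solves $u''+mu'-nu=0$ with $u(1)=1$ and $u'(1)=0$. For $n=m=2\rho$ we have $h=\omega+\rho$ and $r=\omega-\rho$, so
\begin{gather*}
u_{2\rho,2\rho}(0)=1/\kappa(\rho).\tag{2.5}\label{2.5}
\end{gather*}
The next lemma, proved in Appendix A.2, connects $u_{n,m}$ with claims of constant size.

\begin{lema}\label{lemC}
Let $\psi(\theta)=c\theta+\frac{\sigma^2}{2}\theta^2+\lambda(e^{-\theta z}-1)$ with $\lambda,z>0$. Put $n=2(q+\lambda)z^2/\sigma^2$ and $m=2cz/\sigma^2$.
\begin{itemize}
\item[(i)] The barrier strategy at $z$ has $C_\pi(x)=u_{n,m}(1\wedge \frac xz)/u_{n,m}(0)$.
\item[(ii)] For $x\ge z$, the threshold strategy at $z$ with rate $\delta$ satisfies
\[
C_\pi(x)\le\frac1{u_{n,m}(0)}+\frac{\lambda}{\delta}\left(x-z+\frac1\vartheta\right),
\]
where $\vartheta$ is the positive root of $\frac{\sigma^2}{2}\vartheta^2+c\vartheta=\lambda$.
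\end{itemize}
\end{lema}

\section{Main results}\label{S3}

The first two theorems use the following assumption: there is $R\ge0$ such that
\begin{gather*}
\rho:=\frac1{\sigma^2}\int z^2e^{Rz}\,\Pi(dz)<\infty,\qquad \psi(-R)=q,\qquad \psi'(-R)\le0.\tag{$\circledast$}\label{A}
\end{gather*}
The derivative is taken from the right. If $R>0$, then $R$ is the Lundberg exponent, and the last condition follows from the convexity of $\psi$. The case $R=0$ means that $q=0$, $\mu\le0$ and the variance is finite. The measure $\Pi$ may be infinite, and it need not have a density.

\subsection{Lower bounds and their sharpness}

\begin{teor}\label{T1}
Under Assumption \eqref{A}, every dividend strategy $\pi$ satisfies
\[
C_\pi(x)\ge\kappa(\rho)\,e^{-Rx},\qquad x\ge0 .
\]
If the support of $\Pi$ has at least two points, then $\inf_{x,\pi}e^{Rx}C_\pi(x)>\kappa(\rho)$.
\end{teor}

\begin{teor}\label{T2}
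Fix $\sigma>0$ and $\rho>0$.
\begin{itemize}
\item[(i)] Let $q=\mu=0$ and $\Pi=\rho\sigma^2z^{-2}\epsilon_z$. The barrier strategy at $z$ has $C_\pi(x)=\kappa(\rho)$ for all $x\ge z$.
\item[(ii)] In the same model, for any fixed $\delta>0$, the threshold strategy at $z$ with rate $\delta$ has $C_\pi(z)\to\kappa(\rho)$ as $z\to\infty$.
\item[(iii)] Fix also $q\ge0$, $R>0$ and $x>0$. The infimum of $C_\pi(x)$ over all processes satisfying \eqref{A} with these values, and over all strategies, equals $\kappa(\rho)e^{-Rx}$. It is approached by strategies with bounded rates, the bound being allowed to grow.
\end{itemize}
\end{teor}

Heavy-tailed claims have no positive Lundberg exponent. The next bound uses only two moments. In it, $e^{-\beta x}$ is the discounted ruin probability of a Brownian motion with drift $\mu$ and volatility $\sigma$.

\begin{teor}\label{T3}
Let $q\ge0$ and $\rho_0:=\sigma^{-2}\int z^2\Pi(dz)<\infty$. Put $\beta=(\mu+\sqrt{\mu^2+2q\sigma^2})/\sigma^2$. Then every dividend strategy satisfies
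\[
C_\pi(x)\ge e^{-2\rho_0}e^{-\beta x},\qquad x\ge0.
\]
For $q=0$ and fixed positive $\mu$, $\sigma$ and $\rho_0$, the infimum of $e^{\beta x}C_\pi(x)$ over $\Pi$, $x$ and $\pi$ equals $e^{-2\rho_0}$.
\end{teor}

The last theorem shows that the exponentially small value in Theorem \ref{T2}(i) is caused by the dividends.

\begin{teor}\label{T4}
Let $q=\mu=0$ and $\rho=\sigma^{-2}\int z^2\Pi(dz)<\infty$. Then
\[
C_0(x)=\frac{\sigma^2}{2}W^{(0)\prime}(x)\ge\frac1{1+2\rho},\qquad x>0 .
\]
No smaller coefficient in place of $2$ works for all such processes.
\end{teor}

\begin{rem}
Lundberg's inequality bounds the discounted probability of ruin without dividends by $e^{-Rx}$. By Theorem \ref{T1}, under \eqref{A} no strategy can push $C_\pi(x)$ below the fraction $\kappa(\rho)$ of this upper bound. In particular, the value function $V^S$ of \cite{Zhu} satisfies $V^{S'}(x)-V^S(x)\ge(S'-S)\kappa(\rho)e^{-Rx}$ for $S'\ge S$, whatever form the optimal strategy has.
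\end{rem}

\subsection{The extremal L\'evy measure}

Put $J(\nu)=F_{\nu,0}(0)$. We shall show that, for given $\rho(\nu)$, the maximizers of $J$ are the single atoms. We start with an inequality for constant coefficients.

Let $m\ge n>0$, with $h,r$ as in \eqref{2.4}. Define
\[
v_{n,m}(y)=e^{h(1-y)},\qquad \chi_{n,m}(y)=\frac{e^{hy}-e^{-ry}}{h+r}.
\]
The functions $u_{n,m}$ and $v_{n,m}$ span the solutions of $u''+mu'-nu=0$. The function $\chi_{n,m}$ solves $\chi''=m\chi'+n\chi$ with $\chi(0)=0$ and $\chi'(0)=1$. For $f\in C^1[0,1]$, set
\begin{gather*}
\mathcal E_{n,m}[f]=\chi_{n,m}(1)\left[f(1)-f'(1)\right]-\int_0^1\chi_{n,m}(y)\left[2f(y)-f'(y)\right]dy.\tag{3.2.1}\label{3.2.1}
\end{gather*}

\begin{lema}\label{lemG}
The function $\Gamma(n,m)=\min\{\mathcal E_{n,m}[u_{n,m}],\mathcal E_{n,m}[v_{n,m}]\}$ is continuous on $\{m\ge n>0\}$. It vanishes for $m=n$ and is strictly positive for $m>n$.
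\end{lema}

\begin{proof}
Continuity is clear. We drop the subscripts.

Let $g=-u'$. Then $g>0$ on $[0,1)$, $g(1)=0$ and $g'=-nu-mg$. The derivative of $n\chi u+\chi'g$ is zero, so this function is identically equal to $n\chi(1)$. Hence
\[
(\chi g)'=\chi'g-n\chi u-m\chi g=n\chi(1)-2n\chi u-m\chi g .
\]
Since $\chi g$ vanishes at $0$ and at $1$, integration gives $\chi(1)=\int_0^1\chi\,(2u+\frac mng)\,dy$. Therefore
\[
\mathcal E[u]=\left(\frac mn-1\right)\int_0^1\chi g\,dy ,
\]
which is zero for $m=n$ and positive for $m>n$.

It remains to show that $\mathcal E[v]>0$. Put $d=h+r$. Then $\chi(y)v(y)=e^h(1-e^{-dy})/d$, and
\begin{align*}
\mathcal E[v]&=\frac{e^h}{d}\left[(1+h)(1-e^{-d})-(2+h)\left(1-\frac{1-e^{-d}}{d}\right)\right]\\
&=\frac{e^{-r}}{d^2}\left[(2-r)(e^d-1-d)-d^2\right].
\end{align*}
The condition $m\ge n$ reads $h-r\ge hr$. It implies $r<1$ and $r<h$. Using $e^d-1-d>d^2/2+d^3/6$, we get
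\[
6e^r\mathcal E[v]>(2-r)(3+d)-6=(h-r-hr)+(h-r^2)>0.\qedhere
\]
\end{proof}

We now define the sweeping. For $\ell>0$, put
\begin{gather*}
s(\ell)=\int_{(0,\ell]}z^2\nu(dz),\qquad \nu_\ell=\frac{s(\ell)}{\ell^2}\,\epsilon_\ell+\nu|_{(\ell,\infty)},\\
n(\ell)=s(\ell)+\ell^2N(\ell),\qquad m(\ell)=s(\ell)+\ell M(\ell).
\end{gather*}
Then $\rho(\nu_\ell)=\rho(\nu)$. On $[0,\ell)$, the two tail functions of $\nu_\ell$ are constant and equal $n(\ell)/\ell^2$ and $m(\ell)/\ell$. Also,
\begin{gather*}
m(\ell)-n(\ell)=\ell\int_{(\ell,\infty)}(z-\ell)\,\nu(dz)\ge0.\tag{3.2.2}\label{3.2.2}
\end{gather*}

\begin{lema}\label{lemS}
Let $\nu$ have finite support $z_1<\dots<z_j$. Then $\ell\mapsto J(\nu_\ell)$ is continuous on $[z_1,z_j]$. On each interval $(z_i,z_{i+1})$ it is continuously differentiable, with
\[
\frac{d}{d\ell}J(\nu_\ell)\ge\frac{s(\ell)}{\ell}\,\Gamma(n(\ell),m(\ell)).
\]
\end{lema}

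\begin{proof}
Let $N_\ell,M_\ell$ be the tail functions of $\nu_\ell$, and put $f_\ell=F_{\nu_\ell,0}$ and $g_\ell=-f_\ell'$. Then $g_\ell'=-N_\ell f_\ell-M_\ell g_\ell$ a.e., and $(f_\ell,g_\ell)=(1,0)$ on $[z_j,\infty)$. The coefficients are uniformly bounded and depend continuously on $\ell$ in $L^1$, also at the atoms. By Gronwall's inequality, $f_\ell$ and $g_\ell$ depend continuously on $\ell$ in the uniform norm. In particular, $J(\nu_\ell)$ is continuous.

\emph{Step 1: the derivative.} Fix $\ell\in(z_i,z_{i+1})$ and write $s,n,m$ for $s(\ell),n(\ell),m(\ell)$. Let $(\chi,\eta)$ solve the adjoint system
\[
\chi'=M_\ell\chi+\eta,\qquad \eta'=N_\ell\chi,\qquad \chi(0)=0,\quad\eta(0)=1 .
\]
On $[0,\ell]$ we have $\chi(y)=\ell\chi_{n,m}(y/\ell)$. For $t\in(z_i,z_{i+1})$,
\[
(\eta f_t+\chi g_t)'=-\chi\left[(N_t-N_\ell)f_t+(M_t-M_\ell)g_t\right]\quad\text{a.e.}
\]
The function $\eta f_t+\chi g_t$ equals $J(\nu_t)$ at $0$ and $\eta(z_j)$ at $z_j$. Taking $t=\ell$ shows that $\eta(z_j)=J(\nu_\ell)$. Define
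\[
D_t(z)=\int_0^z\chi(y)\left[f_t(y)+zg_t(y)\right]dy .
\]
Integration over $[0,z_j]$ and Fubini's theorem give
\[
J(\nu_t)-J(\nu_\ell)=\int D_t(z)\,(\nu_t-\nu_\ell)(dz)=s\left[\frac{D_t(t)}{t^2}-\frac{D_t(\ell)}{\ell^2}\right].
\]
As $t\to\ell$, we have $D_t\to D_\ell$ in $C^1[0,z_j]$. Hence the derivative exists and equals $s\ell^{-3}[\ell D_\ell'(\ell)-2D_\ell(\ell)]$. Here
\[
\ell D_\ell'(\ell)-2D_\ell(\ell)=\ell\chi(\ell)\left[f_\ell(\ell)+\ell g_\ell(\ell)\right]-\int_0^\ell\chi\,(2f_\ell+\ell g_\ell)\,dy .
\]
With $\hat f(y)=f_\ell(\ell y)$, this becomes
\begin{gather*}
\frac{d}{d\ell}J(\nu_\ell)=\frac s\ell\,\mathcal E_{n,m}[\hat f],\tag{3.2.3}\label{3.2.3}
\end{gather*}
and the right-hand side is continuous in $\ell$ on $(z_i,z_{i+1})$.

\emph{Step 2: its sign.} The functions $N_\ell$ and $M_\ell$ are non-increasing, $\hat f\ge1$ and $\hat f'\le0$. So $\hat f''\le n\hat f-m\hat f'$ a.e. on $(0,\infty)$, with equality on $(0,1)$. By \eqref{2.4},
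\[
(h\hat f+\hat f')'\le r\,(h\hat f+\hat f')\quad\text{a.e.}
\]
Thus $e^{-ry}(h\hat f+\hat f')$ is non-increasing. It is positive for large $y$, where $\hat f\equiv1$, and hence it is positive everywhere. On $[0,1]$ we can therefore write
\[
\hat f=\alpha_1u_{n,m}+\alpha_2v_{n,m},\qquad \alpha_1=\hat f(1)+\frac{\hat f'(1)}h>0,\qquad\alpha_2=-\frac{\hat f'(1)}h\ge0 .
\]
Since $\alpha_1+\alpha_2=\hat f(1)\ge1$, Lemma \ref{lemG} and \eqref{3.2.2} give $\mathcal E_{n,m}[\hat f]\ge\Gamma(n,m)$. Inserting this in \eqref{3.2.3} completes the proof.
\end{proof}

\begin{prop}\label{propJ}
For every $\nu$ with $0<\rho(\nu)<\infty$,
\begin{gather*}
J(\nu)+\int_{\{\ell\,:\,s(\ell)>0\}}\frac{s(\ell)}{\ell}\,\Gamma(n(\ell),m(\ell))\,d\ell\ \le\ \frac1{\kappa(\rho(\nu))}.\tag{3.2.4}\label{3.2.4}
\end{gather*}
In particular, $J(\nu)\le1/\kappa(\rho(\nu))$, with equality if and only if $\nu$ is a single atom.
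\end{prop}

\begin{proof}
Write $\rho=\rho(\nu)$. If $\nu=2\rho z^{-2}\epsilon_z$, then $F_{\nu,0}(y)=u_{2\rho,2\rho}(y/z)$ on $[0,z]$. So $J(\nu)=1/\kappa(\rho)$ by \eqref{2.5}.

Let $\nu$ have finite support $z_1<\dots<z_j$. Then $\nu_{z_1}=\nu$, and $\nu_{z_j}$ is a single atom. For $\ell\ge z_j$ we have $m(\ell)=n(\ell)$, so the integrand vanishes there. Integrating Lemma \ref{lemS} over $[z_1,z_j]$ gives \eqref{3.2.4}.

For general $\nu$, apply this to $\nu^k$. By monotone convergence, $\int_{(\ell,\infty)}z^i\nu^k(dz)\to\int_{(\ell,\infty)}z^i\nu(dz)$ for $i=0,1,2$ and every $\ell>0$. Since also $\rho(\nu^k)\to\rho$, the functions $s,n,m$ of $\nu^k$ converge pointwise to those of $\nu$. Lemma \ref{lemF}(iii), Fatou's lemma and the continuity of $\Gamma$ and $\kappa$ now yield \eqref{3.2.4}.

If $z<z'$ are two points of the support, then $s(\ell)>0$ and $m(\ell)>n(\ell)$ for $\ell\in(z,z')$. The integral in \eqref{3.2.4} is then strictly positive.
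\end{proof}

\subsection{Verification}

\begin{lema}\label{lemV}
Let $F:\mathbb R\to[0,1]$ vanish on $(-\infty,0)$ and be continuous and non-increasing on $[0,\infty)$, with $F(0)=1$. Suppose that $F'$ exists and is locally Lipschitz on $(0,\infty)$, and that $(\G-q)F\ge0$ a.e. there. If $F(\infty)=0$ or $\mu\le0$, then $C_\pi\ge F$ on $[0,\infty)$ for every strategy $\pi$.
\end{lema}

\begin{proof}
Write $U=U^\pi$ and $T_\varepsilon=\inf\{t\ge0:U_t\le\varepsilon\}$ for $\varepsilon\ge0$. Since $\sigma>0$, the point $0$ is regular for $(-\infty,0)$ for $X$. On $\{T_0<\infty\}$ we have $U_{T_0+t}\le X_{T_0+t}-X_{T_0}$, so $\tau_\pi=T_0$ a.s. Consequently
\[
C_\pi(x)=\E_x\left[e^{-qT_0}F(U_{T_0})1_{\{T_0<\infty\}}\right].
\]
This settles $x=0$.

Let $0<\varepsilon<x$. Up to time $T_\varepsilon$, the left limits of $U$ stay in $[\varepsilon,\infty)$. We use It\^o's formula for functions with an absolutely continuous derivative \cite[Section IV.7]{Protter}. Apply it to such a function that is bounded and agrees with $F$ on $[\varepsilon/2,\infty)$, and compensate the difference from $F$, which can arise only at the last jump. For $t\le T_\varepsilon$ we obtain, up to a local martingale,
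\begin{align*}
e^{-qt}F(U_t)=F(x)&+\int_0^te^{-qs}(\G-q)F(U_{s-})\,ds-\int_0^te^{-qs}F'(U_{s-})\,dL^c_s\\
&+\sum_{0\le s\le t}e^{-qs}\left[F(U_s)-F(U_s+\Delta L_s)\right],
\end{align*}
where $L^c$ is the continuous part of $L$. By the occupation formula and $\sigma>0$, the process $U$ spends zero time in any Lebesgue null set. So the first integral is non-decreasing. The last two terms are non-decreasing by \eqref{1.1} and the monotonicity of $F$ on $[0,\infty)$. Being bounded, $e^{-q(t\wedge T_\varepsilon)}F(U_{t\wedge T_\varepsilon})$ is a submartingale with mean at least $F(x)$.

Let $T=\lim_{\varepsilon\downarrow0}T_\varepsilon\le T_0$, and suppose that $T<\infty$. If $T_\varepsilon=T$ for small $\varepsilon$, then $U_T\le0$. Otherwise $U_{T_\varepsilon}\in(0,\varepsilon]$ for all $\varepsilon$, and $U_{T-}=0$. In that case $\Delta X_T=0$ a.s. by quasi-left-continuity, and $\Delta L_T=0$ by \eqref{1.1}, so $U_T=0$. In both cases $T=T_0$ and $F(U_{T_\varepsilon})\to F(U_{T_0})$. By bounded convergence,
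\[
Q_t=e^{-q(t\wedge T_0)}F(U_{t\wedge T_0})
\]
is a submartingale with mean at least $F(x)$. It converges a.s. along the integers, and it suffices to show that the limit vanishes on $\{T_0=\infty\}$.

If $\mu\le0$, this event is null, because $\liminf_{t\to\infty}X_t=-\infty$. Now let $F(\infty)=0$. On $\{T_0=\infty\}$ we have $U_k>X_k-X_{k+1}$ for every integer $k$. These differences are i.i.d. and unbounded above, so $\limsup_kU_k=\infty$ and $\lim_kQ_k=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\nu(dz)=2\sigma^{-2}e^{Rz}\Pi(dz)$, so that $\rho(\nu)=\rho$. Put $f=F_{\nu,0}$ on $[0,\infty)$ and $f=0$ on $(-\infty,0)$. Direct substitution and $\psi(-R)=q$ give, for a.e. $x>0$,
\begin{align*}
e^{Rx}(\G-q)(e^{-R\,\cdot}f)(x)&=\psi'(-R)f'(x)\\
&\quad+\frac{\sigma^2}{2}\left(f''(x)+\int\left[f(x-z)-f(x)+zf'(x)\right]\nu(dz)\right).
\end{align*}
The first term is non-negative by \eqref{A}. The second is non-negative by \eqref{2.2} and \eqref{2.3}. If $R>0$, then $e^{-Rx}f(x)\to0$, and if $R=0$, then $\mu\le0$. Lemma \ref{lemV} therefore gives
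\[
C_\pi(x)\ge\frac{e^{-Rx}f(x)}{f(0)}\ge\frac{e^{-Rx}}{J(\nu)}.
\]
If $\Pi=0$, then $J(\nu)=1$. Otherwise both assertions follow from Proposition \ref{propJ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In (i) and (ii), Lemma \ref{lemC} applies with $\lambda=\rho\sigma^2/z^2$ and $c=\lambda z$. Then $n=m=2\rho$, and (i) follows from \eqref{2.5}. Moreover $\vartheta=(\omega-\rho)/z$, so the threshold strategy satisfies
\[
\kappa(\rho)\le C_\pi(z)\le\kappa(\rho)+\frac{\sigma^2(\omega+\rho)}{2\delta z}.
\]
This proves (ii).

For (iii), let $0<z<x/2$ and take the process of Lemma \ref{lemC} with
\[
\lambda=\frac{\rho\sigma^2e^{-Rz}}{z^2},\qquad c=\frac1R\left[\frac{\sigma^2}{2}R^2+\lambda(e^{Rz}-1)-q\right].
\]
It satisfies \eqref{A} with the prescribed values, and $(n,m)\to(2\rho,2\rho)$ as $z\to0$. Pay nothing until $\zeta=\inf\{t:X_t<2z\}$, and then use the threshold strategy at $z$ with rate $\delta$. On $\{\zeta<\infty\}$ we have $X_\zeta\in[z,2z]$. The martingale $e^{-qt-RX_t}$ gives $\E_x[e^{-q\zeta}1_{\{\zeta<\infty\}}]\le e^{-R(x-2z)}$. By the strong Markov property and Lemma \ref{lemC}(ii),
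\[
C_\pi(x)\le e^{-R(x-2z)}\left[\frac1{u_{n,m}(0)}+\frac\lambda\delta\left(z+\frac1\vartheta\right)\right].
\]
Let $\delta\to\infty$ and then $z\to0$. The limit is $\kappa(\rho)e^{-Rx}$, which matches Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\nu=2\sigma^{-2}\Pi$ and $F=F_{\nu,\beta}$, extended by zero to $(-\infty,0)$. Put $\alpha=\beta-2\mu/\sigma^2$. Then $\alpha\ge0$ and $\alpha\beta=2q/\sigma^2$. By \eqref{2.2}, \eqref{2.3} and Lemma \ref{lemF}(i),
\[
\frac2{\sigma^2}(\G-q)F\ge F''+MF'-NF+\frac2{\sigma^2}(\mu F'-qF)=-\alpha\,(F'+\beta F)\ge0\quad\text{a.e.}
\]
Either $\beta>0$ and $F(\infty)=0$, or $\mu\le0$. Lemma \ref{lemV} gives $C_\pi(x)\ge F(x)/F(0)\ge e^{-2\rho_0}e^{-\beta x}$.

For sharpness, let $q=0<\mu$. Use Lemma \ref{lemC}(i) with $z>1$, $\lambda=\rho_0\sigma^2/z^2$ and $c=\mu+\lambda z$. Then $n=2\rho_0$, $m=\beta z+2\rho_0$ and $m\le h\le m+n/m$. For $y=1-z^{-1/2}$ and $x=yz$, the barrier strategy has
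\[
C_\pi(x)\le\frac{re^{h(1-y)}+h}{re^h}\le e^{-\beta x-2\rho_0y}\left(1+\frac{h^2}{n}e^{-h/\sqrt z}\right).
\]
As $z\to\infty$, both $y$ and the last factor tend to $1$.
\end{proof}

\begin{rem}\label{remCM}
Let $q>0$ and let $\Pi$ have a completely monotone density, as in \cite{Zhu}. Then $\Phi'(q)e^{\Phi(q)x}-W^{(q)}(x)$ is completely monotone \cite{Loeffen}. By \eqref{2.1}, $C_0$ is smooth and non-increasing on $(0,\infty)$, and it vanishes at infinity because $q>0$. The process $e^{-qt}C_0(X_t)$, stopped at ruin and with $C_0=0$ on $(-\infty,0)$, is a martingale, so $(\G-q)C_0=0$. Lemma \ref{lemV} gives $C_\pi\ge C_0$. In this class, dividends never suppress creeping.
\end{rem}

\subsection{The process without dividends}

\begin{proof}[Proof of Theorem \ref{T4}]
Put $\nu=2\sigma^{-2}\Pi$, $w=\frac{\sigma^2}{2}W^{(0)}$ and $p=w'$. By Lemma \ref{lemW}, $p=C_0\in C^1(0,\infty)$, $0\le p\le1$ and $p(0+)=1$. For $x>0$,
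\begin{gather*}
p(x)+\int\nu(dz)\int_0^z\left[w(x)-w(x-y)\right]dy=1,\tag{3.4.1}\label{3.4.1}\\
p'(x)=\int\left[w(x)-w(x-z)-zp(x)\right]\nu(dz).\tag{3.4.2}\label{3.4.2}
\end{gather*}
Indeed, the Laplace transform of $w$ is $1/[\theta^2+\int(e^{-\theta z}-1+\theta z)\nu(dz)]$. So the left-hand side of \eqref{3.4.1}, which is continuous, has transform $1/\theta$. Differentiating \eqref{3.4.1} gives \eqref{3.4.2}, whose integrand is $O(z^2)$ locally uniformly in $x>0$.

Suppose that $\inf p<k<1/(1+2\rho)$, and let $x>0$ be the first point at which $p=k$. Then $p\ge k$ on $(0,x]$ and $p'(x)\le0$. Define
\[
\xi(z)=w(x)-w(x-z)-kz,\qquad t=w(x)/k\ge x .
\]
We claim that
\begin{gather*}
\int_0^z\xi(y)\,dy\le t\,\xi(z)+\frac{kz^2}{2},\qquad z>0.\tag{3.4.3}\label{3.4.3}
\end{gather*}
On $[0,x]$, the function $\xi$ is non-negative and non-decreasing. So for $z\le x$ the integral is at most $z\xi(z)\le t\xi(z)$. For $z>x$ we have $\xi(z)=k(t-z)$, and $\xi(y)\le k(t-y)$ for all $y\ge0$. The right-hand side of \eqref{3.4.3} then exceeds the left by at least $k(t-z)^2$. This proves the claim.

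Now \eqref{3.4.1}--\eqref{3.4.3} give
\[
1=k+k\rho+\int\nu(dz)\int_0^z\xi(y)\,dy\le k(1+2\rho)+tp'(x)<1,
\]
a contradiction.

For the last assertion, take $\nu=2\rho\,\epsilon_1$. On $(0,1)$, equation \eqref{3.4.2} reads $w''=2\rho(w-w')$. Hence
\[
p(y)=\frac{re^{ry}+he^{-hy}}{h+r},\qquad h=\omega+\rho>2\rho,\qquad r=\omega-\rho<1 .
\]
For $\rho>1$ and $y=\rho^{-1/2}$, this gives $2\rho\,p(y)\le e^{y}+2\rho e^{-2\sqrt\rho}$, and the right-hand side tends to $1$ as $\rho\to\infty$. So the bound $1/(1+a\rho)$ fails for large $\rho$ whenever $a<2$.
\end{proof}

\section{A numerical example}\label{S4}

Let $q=0$ and $X_t=x+\rho t+B_t-K_t$, where $B$ is a standard Brownian motion and $K$ is an independent Poisson process of rate $\rho$. This is the model of Theorem \ref{T2}(i) with $\sigma=z=1$. The first three rows of the table concern the process without dividends. The last row is the exact creeping probability under the barrier strategy at $1$, for any $x\ge1$.

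\begin{center}
\small
\begin{tabular}{l|ccccc}
$\rho$ & $0.5$ & $1$ & $2$ & $5$ & $10$\\ \hline
$C_0(\infty)=1/(1+\rho)$ & $0.667$ & $0.500$ & $0.333$ & $0.167$ & $0.0909$\\
Theorem \ref{T4}: $1/(1+2\rho)$ & $0.500$ & $0.333$ & $0.200$ & $0.0909$ & $0.0476$\\
Bloomfield: $e^{-\rho}$ & $0.607$ & $0.368$ & $0.135$ & $6.74\cdot10^{-3}$ & $4.54\cdot10^{-5}$\\ \hline
Barrier: $\kappa(\rho)$ & $0.561$ & $0.276$ & $0.0535$ & $2.35\cdot10^{-4}$ & $1.82\cdot10^{-8}$
\end{tabular}
\end{center}

For $\rho=10$ and a large initial surplus, the barrier makes creeping about five million times less likely. By Theorem \ref{T1}, no strategy in any model with $\mu\le0$ and the same $\rho$ gives a smaller probability. The last row lies below the third for every $\rho>0$. Indeed, $\kappa(\rho)<e^{-\rho}$ is equivalent to $\rho/\omega<\tanh(\omega/2)$, and $\rho/\omega=\tanh(\frac12\operatorname{arsinh}\omega)$.

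\section{Conclusion}\label{S5}

When the surplus has a Gaussian part and satisfies \eqref{A}, the fraction $\kappa(\rho)e^{-Rx}$ of a salvage value paid at creeping ruin is guaranteed in expectation, whatever the dividend strategy. No larger fraction can be guaranteed from $\rho$ and $R$ alone. The worst case combines claims of one size with a barrier at that size. We have not determined the best constant when $R>0$ and the ceiling on the dividend rate is fixed in advance, nor the best bound without dividends for each individual $\rho$.

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{lemF}}

With $F=e^{-\beta x}f$ and $g=-f'$, equation \eqref{2.3} becomes $g'=\beta g-(N+\beta M)f-Mg$. Consider the system
\begin{gather*}
f(x)=1+\int_x^\infty g(y)\,dy,\qquad g(x)=\int_x^\infty e^{-\beta(y-x)}\left[(N+\beta M)f+Mg\right](y)\,dy.\tag{A.1.1}\label{A11}
\end{gather*}
The iterates started from $(f,g)=(1,0)$ increase to a solution with values in $[0,\infty]$, where $0\cdot\infty=0$. We use this solution to define $F_{\nu,\beta}=e^{-\beta x}f$.

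First let $\nu$ have finite support. The iterates equal $(1,0)$ to the right of the support, and \eqref{A11} is a Volterra system with bounded kernels on a compact interval. So the solution is finite and (ii) holds. Let $\varphi$ solve \eqref{2.3} with $\varphi(0)=0$ and $\varphi'(0)=1$, and put $I(x)=\exp\int_0^x(\beta+M)\,dy$. Since $(I\varphi')'=IN\varphi$, the function $\varphi$ is increasing. The Wronskian $I\,(F\varphi'-F'\varphi)$ is constant, and $\int_0^\infty M\,dy=2\rho(\nu)$. For $x$ to the right of the support, it follows that
\[
F(0)=e^{2\rho(\nu)}\left[\varphi'(x)+\beta\varphi(x)\right].
\]
For the same $x$,
\[
\varphi'(x)+\beta\varphi(x)=1+\int_0^x(N\varphi-M\varphi')\,dy=1+\int\left[\int_0^z\varphi(y)\,dy-z\varphi(z)\right]\nu(dz)\le1 .
\]
Hence $F(0)\le e^{2\rho(\nu)}$.

For general $\nu$, each iterate for $\nu^k$ increases to the corresponding iterate for $\nu$, by monotone convergence. Interchanging the two increasing limits proves (iii), and so $f(0)\le e^{2\rho(\nu)}$. Thus $g$ is integrable, which gives (i) and the continuity of $F$ on $[0,\infty)$. Since $e^{-\beta x}g(x)$ is non-increasing, $g$ is locally bounded on $(0,\infty)$. By \eqref{A11}, it is locally Lipschitz there and \eqref{2.3} holds. Finally, $F''=NF-(\beta+M)F'\ge0$ a.e., so $F$ is convex.\qed

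\subsection*{A.2\quad Proof of Lemma \ref{lemC}}

Let $\mathbf e$ be the time of the first claim. It is exponential with rate $\lambda$ and independent of the continuous part $Y_t=x+ct+\sigma B_t$ of $X$. Put $\bar L_t=\sup_{s\le t}(Y_s-z)^+$, and let $H$ be the hitting time of $0$ by $Y-\bar L$.

Under the barrier strategy, the surplus before $\mathbf e$ is $Y-\bar L\le z$. This process spends zero time at $z$, so the first claim a.s. produces a strictly negative surplus. Hence $C_\pi(x)=\E_x[e^{-(q+\lambda)H}]$. The function $y\mapsto u_{n,m}(y/z)$ solves $\frac{\sigma^2}{2}F''+cF'=(q+\lambda)F$ with $F'(z)=0$. It\^o's formula for the reflected process $Y-\bar L$ now gives (i).

Under the threshold strategy, the surplus before $\mathbf e$ is the solution of $Z=Y-L$ with $L_t=\delta\int_0^t1_{\{Z_s>z\}}ds$. We have $L\le\bar L$. Indeed, if $L_t>0$ and $s=\sup\{a\le t:Z_a>z\}$, then $L_t=L_s=Y_s-Z_s\le Y_s-z$. So $Z$ does not hit $0$ before $H$. Creeping at or after $\mathbf e$ requires $Z_{\mathbf e}\ge z$, and therefore
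\[
C_\pi(x)\le\E_x\left[e^{-(q+\lambda)H}\right]+\PP_x(Z_{\mathbf e}\ge z).
\]
Since $Z$ spends zero time at $z$,
\[
\PP_x(Z_{\mathbf e}\ge z)=\frac\lambda\delta\,\E_x\left[\int_0^\infty e^{-\lambda t}dL_t\right]=\frac\lambda\delta\,\E_x[L_{\mathbf e}]\le\frac\lambda\delta\,\E_x[\bar L_{\mathbf e}].
\]
The variable $\sup_{s\le\mathbf e}(Y_s-x)$ is exponential with rate $\vartheta$. So $\E_x[\bar L_{\mathbf e}]=x-z+1/\vartheta$ for $x\ge z$, which proves (ii).\qed

\end{document}
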